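\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}{\mathrm{av}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Thresholds for the Backward Step Size in\\ Extended Regularized Dual Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the backward step of extended regularized dual averaging (XRDA) must be for the iterates to acquire, and keep, the structure of the solution. We consider the Euclidean method with independent samples, a convex partly smooth regularizer, a nondegenerate solution, forward steps $s_n\propto n^{-a}$ with $\frac12\le a<1$, and a regular nondecreasing ratio $m_n$ of backward to forward step. For convex losses with bounded subgradient samples, a unique minimizer and $a=\frac12$, we show that $m_n\ge C\log n$ suffices, without smoothness or growth conditions. For samples which are smooth at the solution and have an exponential moment, we find the exact constant $c_*$: a run converging to the solution almost surely identifies its structure if $\liminf m_n/\log n>c_*$, and almost surely does not if $\liminf m_n/\log n<c_*$. Over all noise with $p\ge2$ moments the threshold is $m_n\asymp n^{1/p}$. Finally, for $a>\frac12$ and $m_n/\log n\to\infty$, the averaged iterates have the optimal asymptotic covariance on all sufficiently smooth convex problems with bounded samples and quadratic growth if and only if $m_n=o(n)$.
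\end{abstract}

\section{Introduction}
Regularizers such as the $\ell^1$-norm and the nuclear norm place the minimizer on a low-dimensional manifold, for instance the vectors with a given support or the matrices with a given rank. An algorithm \emph{identifies} this manifold if all but finitely many of its iterates lie on it. Forward-backward stochastic gradient descent (SGD) typically fails to do so. This was the motivation for Xiao's regularized dual averaging (RDA) method \cite{xiao}, which builds on \cite{nesterov}. Siegel and Xu \cite{siegelxu} traced the difference between the two methods to the backward step size, and introduced XRDA in order to control it. In this paper we determine how large that step has to be, and how large it may be.

To be specific, consider the problem
\begin{equation}
\min_{x\in\R^d}\,[f(x)=F(x)+G(x)],
\end{equation}
where $G$ is convex and $F$ is accessed through unbiased subgradient samples $g_n$. The Euclidean XRDA iteration is
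\begin{equation}\label{xrda}
\begin{split}
y_{n+1}&=(1-\mu_n)y_n+\mu_nx_n-s_ng_n,\qquad \gamma_{n+1}=(1-\mu_n)\gamma_n+s_n,\\
x_{n+1}&=\prox_{\gamma_{n+1}G}(y_{n+1})=\arg\min_x\Big(\gamma_{n+1}G(x)+\tfrac12\|x-y_{n+1}\|^2\Big),
\end{split}
\end{equation}
with $0\le\mu_n\le1$. Our results are expressed through the ratio of the backward step to the forward step,
\begin{equation}
m_n=\gamma_{n+1}/s_n\ge1 ,
\end{equation}
which is roughly the number of past gradients that the method remembers. Let $s_n\propto n^{-a}$ with $\frac12\le a<1$. Then $\mu_n=1$ gives forward-backward SGD, with $m_n=1$, and $\mu_n=0$ gives the forward-backward form of RDA, with $m_n\asymp n$. The convergence bound in \cite{siegelxu} is the same for all $\mu_n$. The experiments there favor a backward step which tends to a constant, but no theorem there concerns the structure of the iterates.

Identification is known for particular schedules when $F$ is smooth. Lee and Wright \cite{leewright} studied RDA, and Duchi and Ruan \cite{duchiruan} proved that it almost surely identifies active constraints. Qiu, Jiang and Milzarek \cite{qiu} proved almost sure identification, also for nonconvex $F$, for a normal map method with square-summable steps. Their method is \eqref{xrda} with constant $\gamma_n$. Other approaches use variance reduction, momentum or mini-batches \cite{poon,huanglee,dai,qinliang}. As far as we know, no threshold between SGD and RDA has been located.

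There is also a statistical reason to keep the backward step small. Duchi and Ruan \cite{duchiruan} found the best possible asymptotic covariance for constrained problems. They showed that dual averaging misses it even on a ball, and designed a Riemannian method to attain it. Davis, Drusvyatskiy and Jiang \cite{ddj} extended the lower bound to composite problems and proved that averaged forward-backward SGD attains it under additional regularity conditions. Thus each end of the family \eqref{xrda} has the property that the other lacks.

We locate both transitions. All results assume a partly smooth regularizer, a nondegenerate solution, and the regularity condition \eqref{schedule} on $m_n$.
\begin{itemize}
\item For convex $F$ with bounded samples, a unique minimizer and $a=\frac12$, a ratio $m_n\ge C\log n$ gives almost sure identification (Theorem \ref{thm-lip}). Here $F$ may be nonsmooth at the solution, and the backward step may tend to zero.
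\item If the samples are smooth at the solution and have an exponential moment, then for convergent runs the threshold is $m_n\sim c_*\log n$ with an explicit $c_*$ (Theorem \ref{thm-sharp}). Convexity of $F$ is not needed.
\item If the exponential moment is replaced by $p\ge2$ moments, the threshold over this class of noise is $m_n\asymp n^{1/p}$ (Theorem \ref{thm-heavy}). For $p=2$ and $a=\frac12$ this is precisely a backward step of constant order, as used in \cite{siegelxu}.
\item For $a>\frac12$, on $C^3$ convex problems with bounded samples and quadratic growth, every schedule above the threshold with $m_n=o(n)$ attains the optimal covariance. One extra backward step gives an optimal estimator which lies on the manifold. Every schedule with $m_n\ne o(n)$ misses this covariance on some problem (Theorem \ref{thm-eff}).
\end{itemize}

The key step is Lemma \ref{lem-reduction}, which reduces identification to the question of whether a linear average of the noise stays inside $\partial G(x^*)$. The behavior of such averages is a classical subject. Our estimates for them are variants of the Erd\H{o}s--R\'enyi law \cite{erdosrenyi,kiesel} and of Chow's law for delayed sums \cite{chow}.

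Section \ref{sec-setup} fixes the setting, and Section \ref{sec-averages} collects basic facts about XRDA and weighted averages. We treat Lipschitz objectives in Section \ref{sec-lip}, the exact thresholds in Section \ref{sec-sharp}, and the asymptotic covariance in Section \ref{sec-eff}. We close with some remarks.

\section{Notation and Setup}\label{sec-setup}
Throughout, $G$ is the sum of a finite convex function on $\R^d$ and the indicator function of a nonempty closed convex set. The samples are $g_n=g(x_n,\omega_n)$, where $g$ is measurable and the $\omega_n$ are independent copies of a random element $\omega$. We put $\mathcal F_n=\sigma(\omega_1,\dots,\omega_{n-1})$. The iteration starts from a fixed $y_1=x_1\in\dom G$ and $\gamma_1=0$, so that $m_1=1$. The parameters are deterministic and satisfy
\begin{equation}\label{schedule}
s_n=sn^{-a},\quad s>0,\quad \tfrac12\le a<1,\qquad 1\le m_{n+1}/m_n\le 1+O(1/n).
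\end{equation}
This covers SGD, RDA, the schedules in the experiments of \cite{siegelxu}, and $m_n=\min(n,1+c\log n)$. Since $\gamma_{n+1}\le\sum_{i\le n}s_i$, we have $m_n=O(n)$ and $\sum1/m_n=\infty$. We write
\begin{equation}
c=\liminf_{n\to\infty}\frac{m_n}{\log n}\in[0,\infty].
\end{equation}
In estimates of random quantities, the constants in $O(\cdot)$ may depend on the sample path.

We fix a point $x^*$ and assume that $G$ is \emph{partly smooth} at $x^*$ relative to a set $\M$, in the sense of Lewis \cite{lewis}. This means that $\M$ is a $C^1$ manifold around $x^*$ on which $G$ is $C^1$, that the affine hull of $\partial G(x^*)$ is a translate of the normal space $N$ of $\M$ at $x^*$, and that the restriction of $\partial G$ to $\M$ is continuous at $x^*$. The $\ell^1$, group and nuclear norms are standard examples. The events of convergence and identification are
\begin{equation}
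\mathcal C=\{x_n\to x^*\},\qquad \mathcal I=\mathcal C\cap\{x_n\in\M\text{ for all large }n\}.
\end{equation}
Each result uses one or both of the following assumptions. In them $B\ge1$ is a function of $\omega$, and we write $B_n=B(\omega_n)$.

\begin{assumption}[Convexity]\label{as-convex}
$F:\R^d\to\R$ is convex and $x^*$ is the unique minimizer of $f$. For $x\in\dom G$ we have $\E g(x,\omega)\in\partial F(x)$ and $\|g(x,\omega)\|\le B(\omega)$, where $\E B^2<\infty$.
\end{assumption}

\begin{assumption}[Smoothness and nondegeneracy at $x^*$]\label{as-smooth}
For $x\in\dom G$ in a fixed neighborhood of $x^*$,
\[
\|g(x^*,\omega)\|\le B(\omega),\qquad \|g(x,\omega)-g(x^*,\omega)\|\le B(\omega)\|x-x^*\|,
\]
where $\E B<\infty$. The vector $h^*=-\E g(x^*,\omega)$ lies in the relative interior $\ri\partial G(x^*)$.
\end{assumption}

Let $T=N^\perp$, and let $P_T,P_N$ be the orthogonal projections. Near $x^*$, the manifold consists of the points $\varphi(v)=x^*+v+\psi(v)$, where $\psi$ is a $C^1$ map from a neighborhood of $0$ in $T$ to $N$, with $\psi(0)=0$ and $D\psi(0)=0$. We measure the displacement from $\M$ by
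\[
\nu(x)=P_N(x-x^*)-\psi(P_T(x-x^*))\in N .
\]
For $x$ near $x^*$ we have $x-\nu(x)\in\M$, and $\nu(x)=0$ exactly when $x\in\M$. Moreover, $\nu$ is $C^1$ with $D\nu(x^*)=P_N$. Part (c) of the next lemma is the identification principle of Hare and Lewis \cite{harelewis}.

\begin{lemma}\label{lem-geom}
Let $x_k\to x^*$ and $h_k\in\partial G(x_k)$ be any sequences.
\begin{enumerate}
\item[(a)] If $\sigma(u)=\sup_{h\in\partial G(x^*)}\ip uh$ is finite, then $\ip u{h_k}\le\sigma(u)+o(1+\|h_k\|)$.
\item[(b)] For each compact $K\subset\ri\partial G(x^*)$ there is a $\kappa>0$ such that, for all large $k$,
\[
\ip{h_k-w}{\nu(x_k)}\ge\kappa\|\nu(x_k)\|\quad\text{for all }w\in K.
\]
\item[(c)] If $h_k$ is bounded and all its limit points lie in $\ri\partial G(x^*)$, then $x_k\in\M$ for large $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), pass to a subsequence along which either $h_k$ converges, or $\|h_k\|\to\infty$ and $h_k/\|h_k\|\to e$. In the first case the limit lies in $\partial G(x^*)$. In the second, dividing the subgradient inequality by $\|h_k\|$ gives $\ip e{z-x^*}\le0$ for $z\in\dom G$. So $e$ is a recession direction of $\partial G(x^*)$, and $\ip ue\le0$.

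For (b), choose $\kappa$ so that $K'=K+\{u\in N:\|u\|\le2\kappa\}$ lies in $\partial G(x^*)$. Write $\nu_k=\nu(x_k)$. The functions $\dist(\cdot,\partial G(x_k-\nu_k))$ are $1$-Lipschitz and tend to zero on $K'$, so they do so uniformly. Hence, if $k$ is large and $\nu_k\ne0$, some $w'\in\partial G(x_k-\nu_k)$ is within $\kappa$ of $w+2\kappa\nu_k/\|\nu_k\|$. Monotonicity of $\partial G$ gives $\ip{h_k-w}{\nu_k}\ge\ip{w'-w}{\nu_k}\ge\kappa\|\nu_k\|$.

For (c), apply (b) with $K=\{h\}$ along any subsequence with $h_k\to h$.
\end{proof}

\section{XRDA and Weighted Averages}\label{sec-averages}
For $n\ge2$ the backward step supplies the subgradient $h_n=(y_n-x_n)/\gamma_n\in\partial G(x_n)$. We set $h_1=0$. The iteration \eqref{xrda} then reads
\begin{equation}\label{hrec}
\frac{x_{n+1}-x_n}{s_n}+m_n(h_{n+1}-h_n)+g_n+h_n=0 .
\end{equation}
Since $\partial G$ is monotone, taking the inner product with $x_{n+1}-x_n$ gives
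\begin{equation}\label{step}
\|x_{n+1}-x_n\|\le s_n\|g_n+h_n\|\qquad(n\ge2).
\end{equation}
For any sequence $u_n$ we define its \emph{average with memory $m_n$} by $\bar u_1=0$ and
\begin{equation}
\bar u_{n+1}=\Big(1-\frac1{m_n}\Big)\bar u_n+\frac{u_n}{m_n}.
\end{equation}
Thus $\bar u_n=\sum_{i<n}p_{n,i}u_i$, where the weights $p_{n,i}=m_i^{-1}\prod_{i<l<n}(1-1/m_l)$ sum to one for $n\ge2$. We also put $\tilde x_1=x_1$ and $\tilde x_{n+1}=(1-\mu_n)\tilde x_n+\mu_nx_n$. By induction $y_n=\tilde x_n-\gamma_n\bar g_n$, so that
\begin{equation}\label{hform}
h_n=-\bar g_n+(\tilde x_n-x_n)/\gamma_n\qquad(n\ge2).
\end{equation}

The next two lemmas, and their proofs, remain valid with memory $2m_n$ and any fixed initial value.

\begin{lemma}\label{lem-light}
Let $c>0$, and let $\Lambda:[0,1]\to[0,\infty]$ be convex with $\Lambda(0)=0$. Let $X_n$ be $\mathcal F_{n+1}$-measurable with $\E(e^{rX_n}\mid\mathcal F_n)\le e^{\Lambda(r)}$ for $0\le r\le1$. Then almost surely
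\[
\limsup_{n\to\infty}\bar X_n\le\int_0^1\Lambda(r)\frac{dr}r+\frac1c .
\]
\end{lemma}
\begin{proof}
We may assume that the integral, call it $\Gamma$, is finite. Then $X_n\le O(\log n)$ by the Borel--Cantelli lemma. Fix $0<\theta<1$ and $0<c'<c$, and let $j=\lceil n^\theta\rceil$. Since $m_l=O(l)$, the factor $\prod_{j\le l<n}(1-1/m_l)$ decays at least like a power of $n$. So the terms with $i<j$ contribute at most $o(1)$ to $\bar X_n$.

For large $n$ we have $k:=\theta c'\log n\le m_j-1$. Put $q_i=\prod_{i<l<n}(1-1/m_l)$. For $i\ge j$ we have $p_{n,i}=q_i-q_{i-1}$ and $q_{i-1}=(m_i-1)p_{n,i}\ge kp_{n,i}$. As $\Lambda(r)/r$ is nondecreasing,
\[
\sum_{j\le i<n}\Lambda(kp_{n,i})\le k\sum_{j\le i<n}\int_{q_{i-1}}^{q_i}\Lambda(r)\frac{dr}r\le k\Gamma .
\]
By Markov's inequality, $\sum_{j\le i<n}p_{n,i}X_i$ exceeds $\Gamma+t$ with probability at most $n^{-\theta c't}$. This is summable if $t>1/(\theta c')$. Now let $\theta\to1$ and $c'\to c$.
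\end{proof}

\begin{lemma}\label{lem-heavy}
Let $p\ge2$ and $\E B^p<\infty$. Let $\zeta_n$ be $\mathcal F_{n+1}$-measurable, with $\E(\zeta_n\mid\mathcal F_n)=0$ and $\|\zeta_n\|\le CB_n$ for a constant $C$. The following hold almost surely.
\begin{enumerate}
\item[(a)] If $0<b<2/p$, then $\sum_{i=j}^k\zeta_i=o(n^{1/p})$ uniformly over $n-n^b\le j\le k\le n$.
\item[(b)] If $\liminf m_n/n^{1/p}>0$, then $\bar\zeta_n\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $\zeta_n$ scalar and $C=1$. Fix $\epsilon>0$. Almost surely $B_i\le\epsilon i^{1/p}$ for large $i$. Replace $\zeta_i$ by $\zeta_i1\{B_i\le\epsilon i^{1/p}\}$ minus its conditional mean. These means are $O(i^{-1/p})$, so the sums in (a) change by $O(n^{b-1/p})=o(n^{1/p})$.

The new increments are bounded by $K=2\epsilon n^{1/p}$, and their conditional variances in the window sum to at most $V=O(n^b)$. By Freedman's inequality \cite{freedman}, each sum exceeds $rK$ in absolute value with probability at most $2(eV/(rK^2))^r=O(n^{-r(2/p-b)})$. For $r=4/(2/p-b)$ this is summable over $j,k,n$. As $\epsilon$ is arbitrary, (a) follows.

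For (b), split the integers into blocks $[j,j')$ with $j'-j=\lceil j^{1/p}\rceil$. The numbers $r_j=(j'-j)/m_j$ are bounded, and their sum over the blocks is infinite. On a block, the weights $i\mapsto p_{n,i}$ have size and total variation $O(1/m_j)$. Summation by parts and (a) give
\[
|\bar\zeta_{j'}|\le e^{-r_j/2}|\bar\zeta_j|+o(r_j),\qquad \max_{j\le n\le j'}|\bar\zeta_n|\le|\bar\zeta_j|+o(1)
\]
for large $j$. These imply $\bar\zeta_n\to0$.
\end{proof}

Under Assumption \ref{as-convex} we write $\xi_n=g_n-\E(g_n\mid\mathcal F_n)$ and $\Delta_n=f(x_n)-f(x^*)$. For $z\in\dom G$ let
\[
D_n(z)=G(z)-G(x_n)-\ip{h_n}{z-x_n},\qquad \Phi_n(z)=\tfrac12\|z-x_n\|^2+\gamma_nD_n(z).
\]
Note that $\gamma_nD_n$ is convex, nonnegative, and zero at $x_n$. The inequality below is the three-point inequality of mirror descent, written for XRDA.

\begin{lemma}\label{lem-conv}
Under Assumption \ref{as-convex}, for all $z\in\dom G$,
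\begin{equation}\label{basic}
\Phi_{n+1}(z)+s_n(f(x_{n+1})-f(z))\le\Phi_n(z)-s_n\ip{\xi_n}{x_n-z}+\tfrac12s_n^2(B_n+\E B)^2 .
\end{equation}
Moreover, $\Prob(\mathcal C)=1$.
\end{lemma}
\begin{proof}
Let $\beta_n=(1-\mu_n)\gamma_n$. By \eqref{hrec}, $x_{n+1}-x_n+\gamma_{n+1}h_{n+1}-\beta_nh_n+s_ng_n=0$. The inner product with $x_{n+1}-z$ gives
\begin{multline*}
\Phi_{n+1}(z)+\tfrac12\|x_{n+1}-x_n\|^2+\beta_nD_n(x_{n+1})+s_n\big(G(x_{n+1})-G(z)+\ip{g_n}{x_{n+1}-z}\big)\\
=\tfrac12\|z-x_n\|^2+\beta_nD_n(z)\le\Phi_n(z).
\end{multline*}
Since $F$ is convex and $\E B$-Lipschitz on $\dom G$,
\[
\ip{g_n}{x_{n+1}-z}\ge F(x_{n+1})-F(z)+\ip{\xi_n}{x_n-z}-(B_n+\E B)\|x_{n+1}-x_n\|.
\]
Young's inequality now gives \eqref{basic}.

Taking $z=x^*$, we see that $\sum_{i\le n}s_i\Delta_{i+1}$ has expectation $O(\log n)$. By Markov's inequality along powers of two, it is almost surely $O(\log^3n)$. Fix $b\in(a,1)$ and let $j=j(n)$ minimize $f(x_j)$ over $n-n^b\le j\le n$. Then $\Delta_j=O(n^{a-b}\log^3n)\to0$. A closed convex function on $\R^d$ with a unique minimizer has compact level sets, so $x_j\to x^*$.

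Let $k$ be the first index in $[j,n]$ with $\|x_k-x^*\|>1$, or $k=n$ if there is none. Summing \eqref{basic} with $z=x_j$, and using the choice of $j$, we get
\[
\tfrac12\|x_k-x_j\|^2\le\sum_{j\le i<k}\Big(s_i\ip{\xi_i}{x_j-x^*}-s_i\ip{\xi_i}{x_i-x^*}1\{\|x_i-x^*\|\le1\}+\tfrac12s_i^2(B_i+\E B)^2\Big).
\]
The first two sums tend to zero by Lemma \ref{lem-heavy}(a) with $p=2$ and summation by parts. The third tends to zero by the strong law of large numbers. Hence $x_k\to x^*$, which forces $k=n$ for large $n$.
\end{proof}

\section{Identification for Lipschitz Convex Objectives}\label{sec-lip}
In this section the samples are bounded, as in \cite{siegelxu}. When $\gamma_n\to0$, convergence of $x_n$ does not control the last term in \eqref{hform}. We therefore show that the iterates move no faster than a random walk, up to a logarithm. The proof uses the moving comparison points of Zamani and Glineur \cite{zamani} and Liu and Zhou \cite{liuzhou}, and the comparison with a past iterate from \cite{shamirzhang}.

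\begin{lemma}\label{lem-last}
Let Assumption \ref{as-convex} hold and let $\|g\|\le M$. Almost surely, for all large $n$ and all $j<n$,
\begin{align}
\Delta_n&\le\frac{6\,\Phi_{\lceil n/2\rceil}(x^*)}{ns_n}+9M^2s_n\log n,\label{last}\\
\|x_n-x_j\|^2&\le(n-j)\big(4s_j\Delta_j+32M^2s_j^2\log n\big).\label{move}
\end{align}
\end{lemma}
\begin{proof}
The proof of \eqref{basic} now gives $2M^2s_n^2$ as its last term. By Hoeffding's lemma, $\E(e^{\ip v{\xi_i}}\mid\mathcal F_i)\le e^{M^2\|v\|^2/2}$.

Let $k=\lceil n/2\rceil$ and $\tau_i=\sum_{i\le l<n}s_l$. Define $z_k=x^*$ and $z_{i+1}=z_i+(s_i/\tau_i)(x_{i+1}-z_i)$, so that $z_n=x_n$. By convexity and \eqref{basic},
\[
f(z_{i+1})-f(z_i)\le\frac1{\tau_i}\Big(\Phi_i(z_i)-\Phi_{i+1}(z_i)-s_i\ip{\xi_i}{x_i-z_i}+2M^2s_i^2\Big).
\]
For $k<i<n$ we have $z_i-x_i=(\tau_i/\tau_{i-1})(z_{i-1}-x_i)$. Convexity of $D_i$ and $s_{i-1}\ge s_i$ therefore give
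\[
\frac{\Phi_i(z_i)}{\tau_i}-\frac{\Phi_i(z_{i-1})}{\tau_{i-1}}\le-\frac{s_i}{2\tau_i^2}\|x_i-z_i\|^2 .
\]
Summing, and using $s_k\le\tau_k$ for the term $i=k$, we obtain
\[
\Delta_n\le\frac{2\Phi_k(x^*)}{\tau_k}+2M^2\sum_{i=k}^{n-1}\frac{s_i^2}{\tau_i}+W,\qquad
W=-\sum_{i=k}^{n-1}\Big(\frac{s_i}{\tau_i}\ip{\xi_i}{x_i-z_i}+\frac{s_i}{2\tau_i^2}\|x_i-z_i\|^2\Big).
\]
Hoeffding's bound gives $\E e^{W/(M^2s_k)}\le1$, so almost surely $W\le2M^2s_k\log n$ for large $n$. Also $\sum_is_i/\tau_i\le1+\log n$, $s_k\le2s_n$ and $\tau_k\ge ns_n/3$. This proves \eqref{last}.

Next fix $j<n$, and let $\ell=n-j$ and $R=\max_{j\le i\le n}\|x_i-x_j\|$. We use the maximal inequality for the exponential supermartingale with parameter $1/(2\ell M^2s_j^2)$. With probability at least $1-n^{-3}$, all partial sums of $-\sum_{j\le i<n}s_i\ip{\xi_i}{x_i-x_j}$ are at most $R^2/4+6\ell M^2s_j^2\log n$. On this event, summing \eqref{basic} with $z=x_j$ gives
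\[
R^2/2\le\ell s_j\Delta_j+R^2/4+\ell M^2s_j^2(6\log n+2).
\]
A union bound over $j$ and the Borel--Cantelli lemma yield \eqref{move}.
\end{proof}

\begin{theorem}\label{thm-lip}
Let Assumption \ref{as-convex} hold with $\|g\|\le M$, and let $a=\frac12$. Suppose that the distance $\delta$ between $-\partial F(x^*)$ and the relative boundary of $\partial G(x^*)$ is positive. If $c>300M^2/\delta^2$, then $\Prob(\mathcal I)=1$.
\end{theorem}

If $F$ is differentiable at $x^*$, then $\delta>0$ is the usual condition $-\nabla F(x^*)\in\ri\partial G(x^*)$. The theorem also allows kinks at $x^*$, as for the hinge loss on a finite data set.

\begin{proof}
By Lemma \ref{lem-conv}, $x_n\to x^*$. The martingale $\sum_{i\le n}s_i\ip{\xi_i}{x_i-x^*}$ thus has predictable quadratic variation $O(\log n)$, and so it is $o(\log n)$ almost surely. Summing \eqref{basic} gives $\Phi_n(x^*)\le(2+o(1))M^2s^2\log n$. By \eqref{last}, $\Delta_n\le22M^2s_n\log n$ for large $n$. We claim that for large $n$ and all $j<n$,
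\begin{equation}\label{diffusive}
\|x_n-x_j\|^2\le240M^2s_n\log n\sum_{j\le i<n}s_i .
\end{equation}
For $j\ge n/2$ this follows from \eqref{move} and $s_j^2\le2s_n^2$. For $j<n/2$ the left side is bounded, while the right side is at least $120M^2s^2\log n$.

Write $\tilde x_n=\sum_{j<n}\pi_{n,j}x_j$ as the convex combination given by its recursion. Then $\sum_j\pi_{n,j}\sum_{j\le i<n}s_i=\gamma_n$, because both sides equal $s_1$ for $n=2$ and obey the same recursion. Jensen's inequality and \eqref{diffusive} give
\[
\frac{\|x_n-\tilde x_n\|^2}{\gamma_n^2}\le\frac{240M^2s_n\log n}{\gamma_n}\le\frac{240M^2\log n}{m_{n-1}} .
\]

Apply Lemma \ref{lem-light} to $\ip v{\xi_n}$ for a countable dense set of $v$. Every limit point $w$ of the bounded sequence $\bar\xi_n$ then satisfies $\ip vw\le M^2\|v\|^2/4+1/c$ for all $v$, so $\|w\|\le M/\sqrt c$. Also, the distance from $\E(g_n\mid\mathcal F_n)$ to the convex set $\partial F(x^*)$ tends to zero, and hence so does the distance from $\bar g_n-\bar\xi_n$.

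By \eqref{hform}, $h_n$ is bounded, and each of its limit points is within $(1+\sqrt{240})M/\sqrt c<\delta$ of $-\partial F(x^*)$. These limit points belong to $\partial G(x^*)$, and therefore to its relative interior. Lemma \ref{lem-geom}(c) completes the proof.
\end{proof}

\section{Exact Thresholds for Identification}\label{sec-sharp}
We now work under Assumption \ref{as-smooth}. Define the normal component of the noise at $x^*$, and the margin in a direction $u$, by
\[
\eta_n=-P_N(g(x^*,\omega_n)+h^*),\qquad \delta(u)=\sup_{h\in\partial G(x^*)}\ip u{h-h^*}.
\]
Let $U$ be the set of unit vectors $u\in N$ with $\delta(u)<\infty$. By nondegeneracy, $\delta(u)$ is bounded away from zero on $U$. The size of the recent samples is measured by
\[
A_1=1,\qquad A_{n+1}=\Big(1-\frac1{2m_n}\Big)A_n+\frac{B_n}{2m_n}.
\]
By induction, $A_n\ge1$, $\E A_n\le\E B$ and $\|\bar\eta_n\|\le2(1+\|h^*\|)A_n$. Neither $\bar\eta_n$ nor $A_n$ depends on the iterates. The following pathwise lemma shows that they nevertheless govern identification.

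\begin{lemma}\label{lem-reduction}
Under Assumption \ref{as-smooth}, consider a sample path with $x_n\to x^*$.
\begin{enumerate}
\item[(a)] If $A_n$ is bounded and all limit points of $h^*+\bar\eta_n$ lie in $\ri\partial G(x^*)$, then $x_n\in\M$ for large $n$, and $h_n-h^*-\bar\eta_n\to0$.
\item[(b)] If $x_n\in\M$ for large $n$, then $\ip u{\bar\eta_n}\le\delta(u)+o(A_n)$ for every $u\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout, $n$ is large, so that $\|g_n\|\le2B_n$. We first bound $h_n$. Let $L>0$ be a Lipschitz constant for $G$ on its domain near $x^*$. By \eqref{step},
\[
\ip{h_{n+1}}{x_n-x_{n+1}}\le G(x_n)-G(x_{n+1})\le Ls_n(\|g_n\|+\|h_n\|).
\]
Take the inner product of \eqref{hrec} with $h_{n+1}$. If $\|h_{n+1}\|\ge2L$, we find
\[
\|h_{n+1}\|\le\Big(1-\frac1{m_n}\Big)\|h_n\|+\frac{\|g_n\|}{m_n}+\frac{\|g_n\|+\|h_n\|}{2m_n}\le\Big(1-\frac1{2m_n}\Big)\|h_n\|+\frac{3B_n}{m_n}.
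\]
By induction, $h_n=O(A_n)$.

Now put $\nu_n=\nu(x_n)$ and
\[
r_n=P_N(h_n-h^*)-\bar\eta_n,\qquad z_n=r_n+\nu_n/\gamma_n .
\]
From \eqref{hrec} and the recursion for $\bar\eta_n$ we obtain
\begin{equation}\label{zrec}
z_{n+1}=z_n-\frac{r_n}{m_n}+\frac{e_n}{m_n},
\end{equation}
where
\[
e_n=-P_N(g_n-g(x^*,\omega_n))+\frac{\nu_{n+1}-\nu_n-P_N(x_{n+1}-x_n)}{s_n}+\frac{\nu_n}{s_n}\Big(1-\frac{\gamma_{n+1}}{\gamma_n}\Big).
\]
The first term is $o(B_n)$. The second is $o(A_n+B_n)$, by \eqref{step} and because $\nu$ is $C^1$ with $D\nu(x^*)=P_N$. The third is $o(1)$, since $\gamma_{n+1}/\gamma_n=1+O(1/n)$. Thus $e_n=o(A_n+B_n)$.

In case (b) we have $z_n=r_n$. Fix $\epsilon>0$ and let $\rho_n=\|r_n\|-\epsilon A_n$. Eventually $\|e_n\|\le\epsilon(A_n+B_n)/2$, and then \eqref{zrec} gives $\rho_{n+1}\le(1-1/m_n)\rho_n$. Hence $\limsup\rho_n\le0$, and so $r_n=o(A_n)$. Lemma \ref{lem-geom}(a) now gives
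\[
\ip u{\bar\eta_n}=\ip u{h_n-h^*}-\ip u{r_n}\le\delta(u)+o(A_n).
\]

In case (a), the points $h^*+\bar\eta_n$ eventually lie in a compact subset of $\ri\partial G(x^*)$. By Lemma \ref{lem-geom}(b), $\ip{r_n}{\nu_n}\ge\kappa\|\nu_n\|$. It follows that $\ip{z_n}{r_n}\ge\|r_n\|^2$, and therefore
\[
\|z_n-r_n/m_n\|^2\le\|z_n\|^2-\ip{z_n}{r_n}/m_n .
\]
If $\nu_n=0$, then $\ip{z_n}{r_n}=\|z_n\|^2$. If $\nu_n\ne0$, then
\begin{equation}\label{off}
\|z_n\|\ge\|r_n\|\ge\kappa,\qquad \ip{z_n}{r_n}\ge\kappa\|r_n\|+\kappa\|\nu_n\|/\gamma_n\ge\kappa\|z_n\|.
\end{equation}
Let $A=\sup_nA_n$ and $0<\epsilon\le\kappa/(4A)$. In both cases, for large $n$,
\[
\|z_{n+1}\|\le\|z_n\|-\frac{\min(\kappa,\|z_n\|)}{2m_n}+\frac{\epsilon B_n}{m_n}.
\]
Since $B_n/m_n=2(A_{n+1}-A_n)+A_n/m_n$, the numbers $\rho_n=\|z_n\|-2\epsilon A_n$ satisfy
\[
\rho_{n+1}\le\rho_n-\frac{\min(\kappa,\|z_n\|)-2\epsilon A}{2m_n}.
\]
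So $\rho_n$ decreases by at least $\epsilon A/m_n$ whenever $\rho_n\ge4\epsilon A$, and it never increases by more than $\epsilon A$. As $\sum1/m_n=\infty$, we get $\limsup\rho_n\le5\epsilon A$. Since $\epsilon$ is arbitrary, $z_n\to0$. By \eqref{off}, $\nu_n=0$ for large $n$, and so $r_n\to0$. Finally, $P_T(h_n-h^*)\to0$ because $h_n$ is bounded with limit points in $\partial G(x^*)\subset h^*+N$.
\end{proof}

To use part (b), we need rare events to occur at times when $A_n$ is moderate.

\begin{lemma}\label{lem-often}
Let the events $\mathcal E_j$ be determined by the samples in disjoint intervals with left endpoints $n_1<n_2<\cdots$, and let $\sum_j\Prob(\mathcal E_j)=\infty$. For any $C_0>0$, infinitely many of the events $\mathcal E_j\cap\{A_{n_j}\le C_0\}$ occur with probability at least $1-2\E B/C_0$.
\end{lemma}
\begin{proof}
Write $q_j=\Prob(\mathcal E_j)$. We have $\Prob(A_n>C_0)\le\E B/C_0$. So for each $k$, Markov's inequality shows that $\sum_{j\le k}q_j1\{A_{n_j}\le C_0\}\ge\frac12\sum_{j\le k}q_j$ with probability at least $1-2\E B/C_0$. The series on the left thus diverges with at least this probability. Its terms are the conditional probabilities of the stated events given $\mathcal F_{n_j}$, so L\'evy's conditional Borel--Cantelli lemma applies.
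\end{proof}

Suppose that $\E e^{tB}<\infty$ for some $t>0$. We define the critical constant by
\begin{equation}\label{cstar}
\Gamma(v)=\int_0^1\log\E e^{r\ip v{\eta_1}}\,\frac{dr}r,\qquad
\frac1{c_*}=\inf_{u\in U}\,\sup_{\lambda\ge0}\big(\lambda\delta(u)-\Gamma(\lambda u)\big),
\end{equation}
with $\inf\emptyset=\infty$. Since $\Gamma(v)=O(\|v\|^2)$ near $0$, we have $0\le c_*<\infty$.

\begin{theorem}\label{thm-sharp}
Let Assumption \ref{as-smooth} hold with $\E e^{tB}<\infty$ for some $t>0$.
\begin{enumerate}
\item[(a)] If $c>c_*$, then $\Prob(\mathcal I)=\Prob(\mathcal C)$.
\item[(b)] If $c<c_*$, then $\Prob(\mathcal I)=0$.
\end{enumerate}
\end{theorem}

If Assumption \ref{as-convex} also holds, the probability of identification therefore jumps from $0$ to $1$ at $c_*$. If $g(x^*,\omega)$ is Gaussian with covariance $\Sigma$, then $c_*=\sup_{u\in U}\ip u{\Sigma u}/\delta(u)^2$. For $G=\lambda\|\cdot\|_1$ this supremum is attained on a coordinate axis, and
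\[
c_*=\max_{j:\,x^*_j=0}\frac{\Sigma_{jj}}{(\lambda-|h^*_j|)^2}.
\]
The example $F=0$, $G(x)=\delta|x|$, $g=\pm M$ has $c_*\sim M^2/\delta^2$ as $\delta/M\to0$. So Theorem \ref{thm-lip} is optimal up to its numerical constant.

\begin{proof}
(a) Since $c>0$, Lemma \ref{lem-light} applied to a small multiple of $B_n-\E B$ shows that $A_n$ is bounded. Apply the same lemma to $\ip v{\eta_n}$ for a countable dense set of $v\in N$. Almost surely, every limit point $w$ of $\bar\eta_n$ satisfies
\begin{equation}\label{limitset}
\ip vw\le\Gamma(v)+1/c
\end{equation}
for these $v$. The function $\Gamma$ is convex, is finite near $0$, and satisfies $\Gamma(rv)\le\Gamma(v)$ for $0\le r\le1$. So \eqref{limitset} extends by continuity to the interior of its domain, and then along rays to all $v\in N$.

If $h^*+w\notin\ri\partial G(x^*)$, separation gives a $u\in U$ with $\ip uw\ge\delta(u)$. Taking $v=\lambda u$ in \eqref{limitset} yields $1/c_*\le1/c$, a contradiction. Thus Lemma \ref{lem-reduction}(a) applies.

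(b) Choose $u\in U$ such that $J(t)=\sup_{\lambda\ge0}(\lambda t-\Gamma(\lambda u))$ satisfies $J(\delta(u))<1/c$. Write $X_n=\ip u{\eta_n}$, $\Lambda(r)=\log\E e^{rX_1}\ge0$ and $b=\operatorname{ess\,sup}X_1$.

We first check that $\delta(u)<b$. The variable $X_1$ is not almost surely zero, since $J(\delta(u))$ is finite. If $b<\infty$, then $\kappa=b-\Lambda(1)>0$, and $\Lambda(r)\le rb-\kappa1\{r\ge1\}$ for $r\ge0$. Thus $\Gamma(\lambda u)\le\lambda b-\kappa\log\lambda$ for $\lambda\ge1$, and $J=\infty$ on $[b,\infty)$.

Next we truncate. Put
\[
\Gamma_{L,R}(\lambda)=\int_0^L\log\E\big(e^{\lambda e^{-\tau}X_1}1\{B_1\le R\}\big)\,d\tau,\qquad J_{L,R}(t)=\sup_{\lambda\in\R}\big(\lambda t-\Gamma_{L,R}(\lambda)\big).
\]
Let $0<t<b'<b$. For large $L$ and $R$ we have $(1-e^{-L})b'>t$, and both $\{X_1\ge b',B_1\le R\}$ and $\{X_1\le0,B_1\le R\}$ have positive probability. Then $\lambda t-\Gamma_{L,R}(\lambda)$ is continuous and tends to $-\infty$ as $|\lambda|\to\infty$. As $R\to\infty$ and then $L\to\infty$, it decreases to $\lambda t-\Gamma(\lambda u)$. Suprema commute with decreasing limits of upper semicontinuous functions with compact superlevel sets, and negative $\lambda$ give negative values in the limit. Hence
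\begin{equation}\label{trunc}
\lim_{L\to\infty}\lim_{R\to\infty}J_{L,R}(t)=J(t)<\infty .
\end{equation}
In particular, the convex function $J$ is continuous on $(0,b)$. So we may fix $\epsilon>0$, $t=\delta(u)+3\epsilon<b$, $J'>J(t)$ and $c'>c$ with $c'J'<1$.

Fix $C_0$. For a block $[j,j')$ with $j'-j=\lceil Lm_j\rceil$, consider the event
\[
\mathcal E=\Big\{\sum_{j\le i<j'}p_{j',i}X_i>t-\epsilon\ \text{ and }\ B_i\le R\text{ for }j\le i<j'\Big\}.
\]
We only use blocks with $m_j=O(\log j)$. On these, $m_i/m_j\to1$ uniformly as $j\to\infty$ by \eqref{schedule}, so the weight of $\bar X_j$ in $\bar X_{j'}$ is eventually at most $e^{-L/2}$. If $L$ is large in terms of $C_0$, then on $\mathcal E\cap\{A_j\le C_0\}$ we have
\begin{equation}\label{exit}
\bar X_{j'}\ge\delta(u)+\epsilon,\qquad A_{j'}\le\max(C_0,R).
\end{equation}
We claim that for large $L$, and then large $R$, there are disjoint blocks with $\sum\Prob(\mathcal E)=\infty$.

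If $m_n$ is bounded, the blocks have bounded length. The event $\mathcal E$ occurs when $X_i\ge t$ and $B_i\le R$ throughout the block, so $\Prob(\mathcal E)$ is bounded below.

If $m_n\to\infty$, there are infinitely many disjoint intervals $[K/2,K]$ with $m_K\le c'\log K$. Each contains at least a constant times $K/\log K$ disjoint blocks. Along these blocks $m_jp_{j',i}=e^{-(j'-i)/m_j}+o(1)$ uniformly, and so
\[
\frac1{m_j}\log\E\prod_{j\le i<j'}e^{\lambda m_jp_{j',i}X_i}1\{B_i\le R\}\longrightarrow\Gamma_{L,R}(\lambda)\qquad(\lambda\in\R).
\]
The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dembo} gives the large deviation lower bound on open sets whenever the limiting logarithmic moment generating function is finite and differentiable on $\R$. We apply it conditionally on all $B_i\le R$, and multiply by the probability of this condition. The result is $\liminf m_j^{-1}\log\Prob(\mathcal E)\ge-J_{L,R}(t)$. By \eqref{trunc} we can arrange that $J_{L,R}(t)<J'$. Then $\Prob(\mathcal E)\ge K^{-c'J'}$ for large $K$, and the claim follows because $c'J'<1$.

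By Lemma \ref{lem-often}, \eqref{exit} occurs infinitely often with probability at least $1-2\E B/C_0$. By Lemma \ref{lem-reduction}(b) this excludes $\mathcal I$. Let $C_0\to\infty$.
\end{proof}

With heavier tails a single sample can remove the iterate from $\M$, and a longer memory is needed.

\begin{theorem}\label{thm-heavy}
Let Assumption \ref{as-smooth} hold with $\E B^p<\infty$, where $p\ge2$.
\begin{enumerate}
\item[(a)] If $\liminf m_n/n^{1/p}>0$, then $\Prob(\mathcal I)=\Prob(\mathcal C)$.
\item[(b)] If $\liminf m_n/n^{1/p}=0$ and $\partial G(x^*)$ is not an affine set, then there is a symmetric random vector $Z$ with $\E\|Z\|^p<\infty$ such that $\Prob(\mathcal I)=0$ when independent copies of $Z$ are added to the samples.
\end{enumerate}
\end{theorem}

For $p=2$ and $a=\frac12$ the condition in (a) is $\liminf\gamma_n>0$. Thus, with the standard forward step, the backward step never has to grow, and it can tend to zero only if more is known about the noise than finite variance.

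\begin{proof}
For (a), Lemma \ref{lem-heavy}(b) gives $\bar\eta_n\to0$ and $A_n\to\E B$, so Lemma \ref{lem-reduction}(a) applies.

For (b), the set $U$ is nonempty, and we fix $u\in U$. Choose increasing $n_k\ge2^k$ with $(km_{n_k})^p\le2^{-k}n_k$. Let $Z=Yu$, where $Y$ is symmetric, $|Y|=km_{n_k}$ with probability $1/n_k$ for $k\ge1$, and $Y=0$ otherwise. Then $\E|Y|^p\le1$, while for every $R$,
\[
\sum_n\Prob(|Y|\ge Rm_n)\ge\sum_{k\ge R}n_k\cdot\frac1{n_k}=\infty .
\]
The new samples satisfy Assumption \ref{as-smooth} with the bound $B+|Y|$, and we define $\eta_n$ and $A_n$ from them. The events $\mathcal E_n=\{Y_n\le-Rm_n,\ B_n\le2\E B\}$ have divergent total probability. On $\mathcal E_n\cap\{A_n\le C_0\}$,
\[
\ip u{\bar\eta_{n+1}}\ge|Y_n|/m_n-C_1,\qquad A_{n+1}\le|Y_n|/m_n+C_1,
\]
with a constant $C_1$ independent of $R$. For large $R$ this gives $\ip u{\bar\eta_{n+1}}\ge\delta(u)+A_{n+1}/2$. We conclude from Lemmas \ref{lem-often} and \ref{lem-reduction}(b) as before.
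\end{proof}

\section{Optimal Asymptotic Covariance}\label{sec-eff}
We turn to the upper limit on the backward step. Call a problem \emph{regular} if
\begin{itemize}
\item Assumptions \ref{as-convex} and \ref{as-smooth} hold with a constant $B$;
\item $F$, $\M$ and $G|_\M$ are $C^3$ near $x^*$;
\item $f(x)-f(x^*)\ge\kappa_0\|x-x^*\|^2$ near $x^*$, for some $\kappa_0>0$.
\end{itemize}
Then $Q=\nabla^2(f\circ\varphi)(0)$ is positive definite on $T$. Let $Q^\dagger=Q^{-1}P_T$, and let $\Sigma$ be the covariance of $g(x^*,\omega)$. The matrix $Q^\dagger\Sigma Q^\dagger$ is the covariance in the local asymptotic minimax lower bounds of \cite{duchiruan,ddj}.

The average of points on a curved manifold need not lie on it. For this reason we also consider one extra backward step, and define
\[
x_n^\av=\frac1n\sum_{i\le n}x_i,\qquad h_n^\av=\frac1n\sum_{i\le n}h_i,\qquad \hat x_n=\prox_G(x_n^\av+h_n^\av).
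\]

\begin{theorem}\label{thm-eff}
Let $\frac12<a<1$.
\begin{enumerate}
\item[(a)] Suppose that the problem is regular, $c>c_*$ and $m_n=o(n)$. Then almost surely $x_n\in\M$ and $\hat x_n\in\M$ for all large $n$. Both $\sqrt n(x^\av_n-x^*)$ and $\sqrt n(\hat x_n-x^*)$ converge in distribution to $\mathcal N(0,Q^\dagger\Sigma Q^\dagger)$.
\item[(b)] If $\limsup m_n/n>0$, there is a regular problem for which $\sqrt n(x_n^\av-x^*)$ does not converge to this law.
\end{enumerate}
\end{theorem}

As in Polyak and Juditsky \cite{polyak}, the proof sums the recursion. Two additional terms must be controlled: the memory term in \eqref{hrec}, and the coupling between the curvature of $\M$ and the fluctuations of $h_n$.

\begin{proof}
(a) Translate so that $x^*=0$. Moving the linear function $\ip{h^*}{\cdot}$ from $G$ to $F$ shifts $h_n$ by $-h^*$ and changes neither $x_n$ nor $\hat x_n$. So we may assume $h^*=0$, and then $0$ minimizes both $F$ and $G$. We have $Q=Q_F+Q_G$, where $Q_F=P_T\nabla^2F(0)|_T$ and $Q_G=\nabla^2(G\circ\varphi)(0)$ are positive semidefinite.

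By Lemma \ref{lem-conv} and the proof of Theorem \ref{thm-sharp}(a), almost surely $x_n\to0$, $x_n\in\M$ for large $n$, and $h_n=\bar\eta_n+o(1)$ is bounded. Put $v_n=P_Tx_n$. If $h\in\partial G(\varphi(v))$, then $v$ minimizes $G\circ\varphi-\ip h\varphi$. Expanding the optimality condition gives, for bounded $h$,
\begin{equation}\label{tangent}
P_Th=Q_Gv-\mathcal B(v,h)+O(\|v\|^2),\qquad \mathcal B(v,h)=(D^2\psi(0)v)^\top P_Nh .
\end{equation}

We repeatedly use the following fact. Suppose that $\lambda_n\in[0,1]$, $n\lambda_n\to\infty$, and that $b_n>0$ satisfies $b_{n+1}/b_n=1+O(1/n)$. Then
\begin{equation}\label{filter}
\text{the averaging }u'_{n+1}=(1-\lambda_n)u'_n+\lambda_nu_n\text{ preserves the bounds }O(b_n)\text{ and }o(b_n).
\end{equation}
Indeed, $R_n=\|u_n'\|/b_n$ eventually satisfies $R_{n+1}\le(1-\lambda_n/2)R_n+2\lambda_n\|u_n\|/b_n$. Since $m_n=o(n)$, this applies to $\lambda_n=1/m_n$ and to $\mu_n=s_n/\gamma_n+O(1/n)=(1+o(1))/m_n$.

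\emph{Step 1: rates.} By \eqref{tangent}, $D_k(0)\le\ip{h_k}{x_k}=O(\|x_k\|^2)$. Quadratic growth gives $\Phi_k(0)=O((1+\gamma_k)\Delta_k)$, and $1+\gamma_k=o(ks_k)$. So \eqref{last} becomes $\Delta_n\le o(1)\Delta_{\lceil n/2\rceil}+O(s_n\log n)$. With $\epsilon_n=\sqrt{s_n\log n}$, induction gives
\[
\Delta_n=O(\epsilon_n^2),\qquad x_n=O(\epsilon_n),\qquad\text{where }\epsilon_n^2=o(n^{-1/2}).
\]
By \eqref{hrec}, $-h_n$ is the average with memory $m_n$ of $g_i+(x_{i+1}-x_i)/s_i$. We have $g_i=\xi_i+O(\epsilon_i)$, and by \eqref{step}, $P_N(x_{i+1}-x_i)=\psi(v_{i+1})-\psi(v_i)=O(\epsilon_is_i)$. Hence $P_Nh_n=-P_N\bar\xi_n+O(\epsilon_n)$, and
\begin{equation}\label{expand}
P_Th_n=Q_Gv_n+\mathcal B(v_n,\bar\xi_n)+O(\epsilon_n^2),\qquad P_Tg_n=Q_Fv_n+P_T\xi_n+O(\epsilon_n^2).
\end{equation}
Also $\sum_ip_{n,i}^2\le\sum_ip_{n,i}/m_i=O(1/m_n)$ by \eqref{filter}. Thus $\E\|\bar\xi_n\|=O(m_n^{-1/2})$, and Azuma's inequality gives $\bar\xi_n=O(\sqrt{\log n/m_n})$ almost surely.

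\emph{Step 2: the memory term.} Call a sequence $u_n$ \emph{small} if $\|u_n\|\le KV_n$, where $K$ is almost surely finite and $V_n\ge0$ is integrable with $\E V_n=o(\sqrt n/m_n)$. Sums of small sequences are small, and so are their averages as in \eqref{filter}. Since $m_i-m_{i-1}=O(m_i/i)$, summation by parts shows that a small sequence satisfies
\begin{equation}\label{small}
\sum_{i\le n}m_i(u_{i+1}-u_i)=o_\Prob(\sqrt n).
\end{equation}

We claim that $P_Th_n$ is small. As $m_n=o(n)$, the sequences $\bar\xi_n$ and $\epsilon_n^2$ are small. So is $(\tilde x_n-x_n)/\gamma_n=O(\epsilon_n/(s_nm_n))$, since $a<1$. By \eqref{hform} and \eqref{expand}, both $P_Th_n+Q_F\bar v_n$ and $P_Th_n-Q_Gv_n$ are small. Hence $e_n=Q^{-1}(Q_Gv_n+Q_F\bar v_n)$ is small.

The matrix $Q^{-1}Q_G$ is diagonalizable with eigenvalues in $[0,1]$. In a coordinate with eigenvalue $\theta$ we have $\theta v_n+(1-\theta)\bar v_n=e_n$. If $\theta=0$, this coordinate of $\bar v_n$ is small. If $\theta>0$, it obeys $\bar v_{n+1}=\bar v_n+(e_n-\bar v_n)/(\theta m_n)$. Since $m_n\to\infty$, it is then small by \eqref{filter}. So $\bar v_n$ is small, and the claim follows.

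\emph{Step 3: the curvature term.} We show that
\begin{equation}\label{curv}
\sum_{i\le n}\mathcal B(v_i,\bar\xi_i)=o_\Prob(\sqrt n).
\end{equation}
With $u_i=\mathcal B(\bar v_i,\bar\xi_i)$, bilinearity gives the identity
\[
\mathcal B(v_i,\bar\xi_i)=\mathcal B(\bar v_i,\xi_i)-m_i(u_{i+1}-u_i)+\mathcal B(v_i-\bar v_i,\bar\xi_i+\bar\xi_{i+1}).
\]
The first term sums to a martingale with predictable quadratic variation $o(n)$, which is $o_\Prob(\sqrt n)$. The second is covered by \eqref{small}. For the third it suffices to show that
\[
\|v_n-\bar v_n\|\sqrt{\log n/m_n}=o(n^{-1/2}).
\]
If $m_n\ge\sqrt n$, this follows from $v_n-\bar v_n=O(\epsilon_n)$ and $a>\frac12$. If $m_n<\sqrt n$, the indices $j<n/2$ carry total weight at most $e^{-\sqrt n/3}$ in $\bar v_n$. Moreover $\sum_jp_{n,j}(n-j)\le m_n$ by induction. Jensen's inequality and \eqref{move} give $\|v_n-\bar v_n\|^2=O(m_ns_n^2\log n)$, so the product is $O(\epsilon_n^2)$. This proves \eqref{curv}.

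\emph{Step 4: the limit law.} Project \eqref{hrec} onto $T$ and sum. Summation by parts and $\epsilon_i/s_i=o(\sqrt i)$ give $\sum_{i\le n}(v_{i+1}-v_i)/s_i=o(\sqrt n)$. Together with \eqref{expand} and Steps 2 and 3, this yields
\[
Q\sum_{i\le n}v_i=-\sum_{i\le n}P_T\xi_i+o_\Prob(\sqrt n).
\]
The martingale differences $\xi_i-g(0,\omega_i)$ have conditional variances tending to zero, and $P_Nx_i=O(\epsilon_i^2)$. Therefore
\[
\sqrt n\,x_n^\av=-\frac1{\sqrt n}\sum_{i\le n}Q^\dagger g(0,\omega_i)+o_\Prob(1),
\]
and the central limit theorem gives the claim for $x_n^\av$.

It remains to treat $\hat x_n$. Summing $\bar\eta_i=\eta_i-m_i(\bar\eta_{i+1}-\bar\eta_i)$ gives $\sum_{i\le n}\bar\eta_i=o(n)+O(m_n)$, so $h_n^\av\to0$ almost surely. Thus $\hat x_n\to0$, and the subgradients $\hat h_n=x_n^\av+h_n^\av-\hat x_n\in\partial G(\hat x_n)$ tend to $0$. By Lemma \ref{lem-geom}(c), eventually $\hat x_n=\varphi(\hat v_n)\in\M$. Project $\hat x_n+\hat h_n=x_n^\av+h_n^\av$ onto $T$. Using \eqref{tangent} on the left, and \eqref{expand} and \eqref{curv} on the right, we get
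\[
(I+Q_G)\hat v_n+o(\|\hat v_n\|)=(I+Q_G)P_Tx_n^\av+o_\Prob(n^{-1/2}).
\]
Hence $\hat x_n-x_n^\av=o_\Prob(n^{-1/2})$.

(b) Take $d=1$, $\M=\R$, $F=0$, $G(x)=x^2/2$ and $x_1=0$, and let $g_n=\pm1$ with equal probability. The optimal variance is $1$. Here $h_n=x_n$, and \eqref{hrec} becomes
\[
x_{n+1}=(1-\lambda_n)x_n-\lambda_ng_n,\qquad \lambda_n=(m_n+1/s_n)^{-1}.
\]
Thus $\sum_{i\le n}x_i=-\sum_{j\le n}w_jg_j$ with deterministic coefficients $0\le w_j\le(n-j)/m_j$. Since $\sum\lambda_n=\infty$, we have $\sum_jw_j=n-o(n)$.

For some $\kappa\in(0,1)$ there are infinitely many $k$ with $m_k\ge2\kappa k$. For $n=\lfloor(1+\kappa)k\rfloor$ we have $w_j\le\frac12$ when $k\le j\le n$, and so
\[
\operatorname{Var}(\sqrt n\,x_n^\av)=\frac1n\sum_j(w_j-1)^2+1-o(1)\ge1+\frac\kappa8-o(1).
\]
The fourth moment of a weighted sum of independent signs is at most three times its squared variance. By the Paley--Zygmund inequality and uniform integrability, convergence to $\mathcal N(0,1)$ would force the variance to tend to $1$, which it does not.
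\end{proof}

\section{Conclusion}
We have shown that the ratio $m_n$ of the backward to the forward step governs both the structure and the statistical accuracy of XRDA. On regular problems with $\frac12<a<1$, every schedule satisfying \eqref{schedule} with
\[
\liminf_{n\to\infty}\frac{m_n}{\log n}>c_*\qquad\text{and}\qquad m_n=o(n)
\]
identifies the manifold and attains the optimal covariance. The constant $c_*$ cannot be lowered, and the second condition cannot be weakened in general. Forward-backward SGD violates the first condition and RDA the second, while a backward step tending to a positive constant satisfies both.

We have not treated the critical case $c=c_*$, the exact constant when $F$ is nonsmooth at the solution, or the versions of XRDA in \cite{siegelxu} with a general mirror function or with averaging toward $x_1$.

\end{document}
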